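# Hypervolume-Based Archiving Beyond the Worst Case

Claude

*Autonomous unpublished manuscript*

***Abstract*— A bounded archive must discard solutions without knowing the future offspring. Bringmann and Friedrich proved that the locally optimal archiving algorithm, which always keeps the best μ available points, has worst-case competitive ratio μ. They asked what happens in an average-case or a smoothed model. We answer both questions.**

**Our main theorem concerns arbitrary offspring in random order and holds for every coverage indicator, including hypervolume, R2 and IGD⁺. In a run of any length, the expected loss of a locally optimal (μ+λ)-archiving algorithm against an unbounded archive is at most ten times the worst-case loss of optimal offline selection of ⌈μ/2⌉ points on the same objective space. For the hypervolume in the d-dimensional unit cube, this gives the optimal order $\mu^{-1/(d-1)}$ for fixed $d\ge2$, whereas an adversarial order can force a constant loss.**

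**For the hypervolume in any dimension, the competitive ratio in random order is at most 4. For λ = 1 and adversarial offspring with multiplicative noise of magnitude σ, it is at most 2 + e/σ. The dependence on σ is optimal up to a logarithmic factor if the dimension may grow. In contrast, greedy archiving with λ ≥ 2 can lose almost all hypervolume, even for three objectives and independent, identically distributed offspring.**

***Index Terms*—Multiobjective optimization, archiving, hypervolume indicator, average-case analysis, smoothed analysis.**

## I. Introduction

A multi-objective evolutionary algorithm usually evaluates many more trade-offs than it can store. In each generation, its $(\mu+\lambda)$-archiving algorithm reduces μ parents and λ offspring to at most μ survivors. A point that looks redundant today may be missed later, once the points that made it redundant have been discarded too. The basic question is whether such mistakes accumulate over a long run. López-Ibáñez, Knowles and Laumanns [14] proposed to measure this regret; see [11] for a survey.

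Two rules are standard when selection is guided by a quality indicator.

- A *locally optimal* algorithm keeps a best subset of at most μ points.
- A *greedy* algorithm deletes least contributors one after another.

For λ = 1 they agree. With the hypervolume and a fixed reference point, this case covers the selection step of SMS-EMOA [3].

Bringmann and Friedrich [4, Thms. VI.2 and VI.3] showed that locally optimal algorithms have competitive ratio exactly μ. In the worst case, they are no better than storing the single best point. The conclusion of [4] asks whether this persists for average-case or smoothed offspring, and what happens for other indicators. It also cautions that an average-case analysis may need a model of the search space.

We show that no such model is needed. The objective space and the initial population remain worst-case throughout. We only assume that the offspring contain some randomness, in one of three forms.

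- *Exchangeable:* an adversary chooses the offspring, but they arrive in random order. This includes independent samples from any distribution.
- *κ-bounded:* the offspring distribution adapts to the run, but its density varies by at most a factor κ.
- *σ-smooth:* an adaptive adversary chooses each offspring, which is then perturbed by multiplicative noise.

Sections I-A to I-C summarize the results. Sections II and III provide notation and tools. Section IV bounds the loss, Section V bounds competitive ratios, and Section VI treats greedy algorithms.

### A. Results on the loss

The *loss* of a run is the indicator value of all points seen minus that of the final population. Some loss is unavoidable. Let $\Delta_k$ be the supremum, over finite subsets of the objective space, of the loss incurred by selecting the best $k$ points offline. No archive of size μ can guarantee less than $\Delta_\mu$, even if it knows the future.

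Our main result (Theorem IV.1) is that, for exchangeable offspring, every locally optimal algorithm satisfies

$$\mathbb E[\mathrm{LOSS}]\le 10\,\Delta_{\lceil\mu/2\rceil}.$$

The constant is independent of μ, λ, the number of generations, the objective space and the coverage indicator. Up to this constant and a factor two in the archive size, the online rule thus matches the guarantee of an unbounded archive followed by optimal subset selection. For λ = 1 and κ-bounded offspring, the same bound holds with an additional factor κ (Theorem IV.5).

For the hypervolume in the unit cube with $d\ge2$, the expected loss for exchangeable offspring is at most $5d\,\mu^{-1/(d-1)}$, and the exponent is optimal (Corollary IV.6). An adversarial order can force a loss arbitrarily close to $1/e$ for every μ (Proposition IV.8).

Approximation guarantees of this order are familiar for archivers built on grids [10]. For the locally optimal rule, the general results that we know concern best-case offspring [4], worst-case offspring [4], or the limit of infinitely repeated input [11, 14].

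The proof shows that the algorithm repairs its own mistakes. Generation $i$ causes expected new damage of order $\Delta_{\lceil\mu/2\rceil}/i$, and these terms have an unbounded sum. However, most of the region lost so far would be covered again by a fresh sample as large as the past. Generation $i$ therefore also recovers about a $1/i$ fraction of the accumulated loss. The tools are backwards analysis [16] and a second sample in the manner of Vapnik and Chervonenkis [18].

### B. Results on competitiveness

For worst-case offspring, constant ratios are known for algorithms that reject small improvements: $4+2/\mu$ in [4], 4 in [5], and about 3.15 for large μ in [6]. Algorithms designed for random order approach $e/(e-1)$ in related models of submodular maximization [1, 2, 12].

We show that the unmodified locally optimal rule has ratio at most 4 for exchangeable offspring (Theorem V.1). This adapts the averaging arguments used for random streams [2, 12].

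We also give a smoothed analysis in the sense of Spielman and Teng [17]. For λ = 1 and σ-smooth offspring, the hypervolume ratio is at most $2+e/\sigma$ (Theorem V.2). A version for Gaussian noise follows (Corollary V.3). No bound that depends only on σ can be of smaller order than $1/(\sigma\log(1/\sigma))$ (Theorem V.4).

### C. Results on greedy algorithms

The worst-case lower bound of [4] applies to both standard rules. The average case separates them. For all μ and all λ ≥ 2, greedy algorithms can lose almost the entire hypervolume on independent, identically distributed offspring in three dimensions (Theorem VI.1). The safeguard proposed in [4], which keeps the parents if they are better, restores our loss bound up to a factor λ.

## II. Preliminaries

### A. Coverage indicators

Let $\mathcal Y$ be the objective space. A *coverage indicator* assigns to each $p\in\mathcal Y$ a set $U(p)$ of finite measure in a measure space $(\Omega,\mathrm{VOL})$. For finite $P\subseteq\mathcal Y$, put

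$$U(P):=\bigcup_{p\in P}U(p),\qquad f(P):=\mathrm{VOL}(U(P)).$$

The hypervolume HYP is the case where $\mathcal Y$ consists of positive vectors in $\mathbb R^d$, VOL is Lebesgue measure, and $U(p)=[0,p_1]\times\dots\times[0,p_d]$. Other measures give weighted hypervolumes.

Every expected best utility

$$f(P)=\mathbb E_\omega\Big[\max_{p\in P}u_\omega(p)\Big]\tag{1}$$

with bounded $u_\omega\ge0$ is a coverage indicator, with $U(p)=\{(\omega,t):0\le t<u_\omega(p)\}$. On bounded objective spaces this includes R2 [15] and IGD⁺ [8], after subtracting them from a constant.

We write $P+p$ and $P-p$ for insertion and deletion. The *contribution* of $p$ to $P$ is $\mathrm{CON}_P(p):=\mathrm{VOL}(U(p)\setminus U(P-p))$. It cannot increase when $P$ grows. Let

$$\mathrm{OPT}_k(S):=\max_{O\subseteq S,\ |O|\le k}f(O),\qquad \Delta_k:=\sup_{S\subseteq\mathcal Y\text{ finite}}\big(f(S)-\mathrm{OPT}_k(S)\big).$$

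Any set containing the initial population and all possible offspring may serve as $\mathcal Y$.

### B. Archiving algorithms

A $(\mu+\lambda)$-archiving algorithm maps sets $P,Q$ with $|P|\le\mu$ and $|Q|\le\lambda$ to a set $P'\subseteq P\cup Q$ with $|P'|\le\mu$. Duplicate points are merged. All maps are assumed measurable. Independent random tie-breaking is covered by conditioning on it. The following classes are from [4].

**Definition II.1.** *An algorithm is* locally optimal *if $f(P')=\mathrm{OPT}_\mu(P\cup Q)$. It is* greedy *if it repeatedly deletes a point of least contribution from $P\cup Q$ until at most μ remain. It is* non-decreasing greedy *if it returns the better of $P$ and the output of a greedy algorithm.*

A run starts from a fixed population $P^0$, receives offspring sets $Q^1,\dots,Q^N$, and produces $P^1,\dots,P^N$. The points seen, the lost region and the loss after generation $i$ are

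$$S^i:=P^0\cup Q^1\cup\dots\cup Q^i,\qquad L^i:=U(S^i)\setminus U(P^i),\qquad \mathrm{LOSS}^i:=\mathrm{VOL}(L^i).$$

An algorithm is *α-competitive* for a class of offspring generations if $\mathbb E[\mathrm{OPT}_\mu(S^N)]\le\alpha\,\mathbb E[f(P^N)]$ for every member of the class, every $P^0$ and every $N$.

### C. Offspring generation

Let $q_1,\dots,q_{N\lambda}$ be the offspring, so that $Q^i$ is the $i$-th block of λ of them.

**Definition II.2.** *The offspring are* exchangeable *if their joint distribution is invariant under permutations.*

**Definition II.3.** *Let λ = 1. The offspring are* κ-bounded *if there are a probability measure ν and numbers $0<a\le1\le b$ with $b/a\le\kappa$ such that, for all $i$ and all measurable $A$,*

$$a\,\nu(A)\le\Pr[q_i\in A\mid\text{past}]\le b\,\nu(A).$$

This covers any parent selection and crossover followed by a mutation whose density, with respect to a fixed distribution on the search space, lies in $[a,b]$. The objective function is arbitrary. Note that κ may be exponential in the number of decision variables.

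**Definition II.4.** *Let λ = 1, $f=\mathrm{HYP}$, $\sigma>0$ and $\tau:=e^{\sigma/d}$. The offspring are* σ-smooth *if, for all $i$ and all measurable $A$,*

$$\Pr[\tau q_i\in A\mid\text{past}]\le e\cdot\Pr[q_i\in A\mid\text{past}].$$

For example, let an adaptive adversary choose a point, and multiply its coordinates by $e^{\sigma\xi_1},\dots,e^{\sigma\xi_d}$ with independent standard Laplace variables $\xi_l$. Scaling by τ shifts each $\xi_l$ by $1/d$, which changes their joint density by at most a factor $e$.

## III. Technical Basics

The loss bounds use only two properties of the algorithm.

**Definition III.1.** *An algorithm has* tolerance *θ on $\mathcal Y$ if, for all inputs $P,Q\subseteq\mathcal Y$ with output $P'$:*

1. *$f(P')\ge f(P\cup O)-\theta|O|$ for every $O\subseteq Q$;*
2. *$P'$ can be obtained from $P\cup Q$ by single deletions, each of which lowers $f$ by at most θ.*

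We regard θ as the price of storing a point, and define

$$\psi(\theta):=\sup_{S\subseteq\mathcal Y\text{ finite}}\ \min_{O\subseteq S}\big(f(S)-f(O)+\theta|O|\big).$$

Clearly $\psi(\theta)\le\Delta_k+k\theta$ for every $k$.

**Lemma III.2.** *Suppose every set of $\mu+1$ points of $\mathcal Y$ has a member with contribution at most θ. Then locally optimal algorithms have tolerance θ, and non-decreasing greedy algorithms have tolerance λθ. For $1\le k\le\mu$, the assumption holds with $\theta=\Delta_k/(\mu+1-k)$, and then $\psi(\theta)\le(\mu+1)\theta$.*

*Proof.* Since contributions do not increase when a set grows, the assumption extends to all finite sets with more than μ points.

Consider a locally optimal algorithm. At most $|O|$ deletions of least contributors make $P\cup O$ feasible, which gives property 1. For a discarded point $p$ we have

$$f(P')\ge\mathrm{OPT}_\mu(P'+p)\ge f(P'+p)-\theta.$$

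Thus $p$ contributes at most θ to every superset of $P'$, which gives property 2.

A non-decreasing greedy algorithm satisfies $f(P')\ge f(P)$ and $f(P')\ge f(P\cup Q)-\lambda\theta$. These imply both properties with λθ.

A best $k$-subset of $\mu+1$ points omits at least $\mu+1-k$ of them. Their exclusive regions are disjoint and are all lost, so their contributions sum to at most $\Delta_k$. This proves the stated value of θ, for which $\Delta_k+k\theta=(\mu+1)\theta$. ∎

Fix θ and write $\psi=\psi(\theta)$. For measurable $A\subseteq\Omega$ and finite $Q\subseteq\mathcal Y$, define the *surplus* and the *cost* of $Q$ in $A$ by

$$\mathrm{SUR}_A(Q):=\max_{O\subseteq Q}\big(\mathrm{VOL}(A\cap U(O))-\theta|O|\big),$$

$$\mathrm{COST}_A(Q):=\min_{O\subseteq Q}\big(\mathrm{VOL}((A\cap U(Q))\setminus U(O))+\theta|O|\big).$$

Both are non-negative, and their sum is $\mathrm{VOL}(A\cap U(Q))$. We abbreviate $\mathrm{COST}(Q\mid G):=\mathrm{COST}_{\Omega\setminus U(G)}(Q)$. For a single point,

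$$\mathrm{COST}(q\mid G)=\min\{\theta,\ \mathrm{VOL}(U(q)\setminus U(G))\}.$$

**Lemma III.3.** *The following hold.*

1. *$\mathrm{COST}_A(Q)\le\psi$, and $\mathrm{COST}(Q\mid G)$ does not increase when $G$ grows.*
2. *$\mathrm{SUR}_A(Q\cup Q')\le\mathrm{SUR}_A(Q)+\mathrm{SUR}_A(Q')$.*
3. *$\mathrm{SUR}_{A\cup B}(Q)\ge\mathrm{SUR}_A(Q)+\mathrm{SUR}_B(Q)$ for disjoint $A,B$.*

*Proof.* The cost is monotone in $A$ and at most ψ for $A=\Omega$. For part 2, split a maximizer of the left side into a subset of $Q$ and a subset of $Q'$. For part 3, take the union of the two maximizers on the right. ∎

The next lemma is the backwards analysis.

**Lemma III.4.** *If $(X_1,\dots,X_m)$ is an exchangeable tuple of finite subsets of $\mathcal Y$, then*

$$\mathbb E\big[\mathrm{COST}(X_m\mid X_1\cup\dots\cup X_{m-1})\big]\le\psi/m.$$

*Proof.* Let $X=\bigcup_jX_j$ and $X_{-j}=\bigcup_{l\ne j}X_l$. Choose $O\subseteq X$ with $f(X)-f(O)+\theta|O|\le\psi$, and partition it into sets $O_j\subseteq X_j$. The regions $U(X_j)\setminus U(X_{-j}\cup O_j)$ are pairwise disjoint and lie in $U(X)\setminus U(O)$. Hence

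$$\sum_j\mathrm{COST}(X_j\mid X_{-j})\le\psi.$$

All $m$ summands have the same expectation. ∎

For the hypervolume we need one geometric fact.

**Lemma III.5.** *Let $f=\mathrm{HYP}$ and $d\ge2$. Every set $S$ of $m$ points in $(0,1]^d$ has a member with contribution at most $m^{-d/(d-1)}$.*

*Proof.* Let $E_p=U(p)\setminus U(S-p)$, and let $a_{p,l}$ be the volume of its projection along axis $l$. For fixed $l$ these projections are disjoint. Indeed, suppose that $x\in E_p$ and $y\in E_q$ agree outside coordinate $l$, with $x_l\le y_l$. Then $x\in U(q)$, so $p=q$. Thus $\sum_pa_{p,l}\le1$.

The Loomis–Whitney inequality [13] states that $\mathrm{VOL}(E_p)^{d-1}\le\prod_la_{p,l}$. By the inequality of arithmetic and geometric means,

$$\sum_{p\in S}\mathrm{CON}_S(p)^{(d-1)/d}\le\frac1d\sum_{p,l}a_{p,l}\le1.$$

The smallest summand is at most $1/m$. ∎

Finally, we record a standard exchange bound.

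**Lemma III.6.** *If $|P|,|O|\le\mu$, then $\mathrm{OPT}_\mu(P\cup O)\ge f(P\cup O)-|O|f(P)/\mu$.*

*Proof.* We may assume $s:=|P|+|O|-\mu>0$. Delete $s$ uniformly random points from $P$, and then add $O$. Each element of $U(P)$ becomes uncovered with probability at most $s/|P|$. This is at most $|O|/\mu$ because $(\mu-|P|)(\mu-|O|)\ge0$. ∎

## IV. Loss Against an Unbounded Archive

### A. Exchangeable offspring

**Theorem IV.1.** *Let $f$ be a coverage indicator and let the offspring be exchangeable. For all μ, λ, $N$, $P^0$ and $1\le k\le\mu$, every locally optimal algorithm satisfies*

$$\mathbb E[\mathrm{LOSS}^N]\le\frac{5(\mu+1)}{\mu+1-k}\,\Delta_k.$$

*In particular, $\mathbb E[\mathrm{LOSS}^N]\le10\,\Delta_{\lceil\mu/2\rceil}$. Non-decreasing greedy algorithms satisfy these bounds with an additional factor λ.*

By Lemma III.2 and $\psi(\lambda\theta)\le\lambda\psi(\theta)$, this is a consequence of the following theorem.

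**Theorem IV.2.** *For a coverage indicator and exchangeable offspring, every algorithm with tolerance θ satisfies*

$$\mathbb E[\mathrm{LOSS}^N]\le(3+\ln2)\,\psi(\theta)+\mu\theta.$$

We prepare the proof with two lemmas that hold for every run of such an algorithm. The first splits a generation into damage and repair.

**Lemma IV.3.** *For every $i\ge1$,*

$$\mathrm{LOSS}^i\le\mathrm{LOSS}^{i-1}+\mathrm{COST}(Q^i\mid S^{i-1})-\mathrm{SUR}_{L^{i-1}}(Q^i).$$

*Proof.* Let $A=\Omega\setminus U(S^{i-1})$. The complement of $U(P^{i-1})$ is the disjoint union of $A$ and $L^{i-1}$. Property 1 of tolerance and Lemma III.3(3) give

$$f(P^i)-f(P^{i-1})\ge\mathrm{SUR}_A(Q^i)+\mathrm{SUR}_{L^{i-1}}(Q^i).$$

On the other hand, $f(S^i)-f(S^{i-1})=\mathrm{SUR}_A(Q^i)+\mathrm{COST}_A(Q^i)$. Subtracting proves the claim. ∎

The lost region depends on the whole history, and we have no description of it. The second lemma bounds the possible repair without needing one.

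**Lemma IV.4.** *For every $i\ge0$ and every finite $G\subseteq\mathcal Y$,*

$$\mathrm{SUR}_{L^i}(G)\ge\mathrm{LOSS}^i-\psi-\mu\theta-\sum_{j=1}^{i\lambda}\mathrm{COST}(q_j\mid G).$$

*Proof.* Carry out each generation by inserting its offspring and then making the deletions of property 2. Every element of $L^i$ was once covered, so it became uncovered in one of these deletions.

Deleting $p$ uncovers a subset of $U(p)$ of measure at most θ. The part of this subset outside $U(G)$ therefore has measure at most $\mathrm{COST}(p\mid G)\le\theta$. Charge each deletion to the latest arrival of the deleted point, counting membership in $P^0$ as an arrival. No arrival is charged twice. Hence

$$\mathrm{VOL}(L^i\setminus U(G))\le\mu\theta+\sum_{j=1}^{i\lambda}\mathrm{COST}(q_j\mid G).$$

By Lemma III.3(1), $\mathrm{SUR}_{L^i}(G)\ge\mathrm{VOL}(L^i\cap U(G))-\psi$. Together these prove the claim. ∎

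*Proof of Theorem IV.2.* We may assume that θ and ψ are finite. Put $\ell_i:=\mathbb E[\mathrm{LOSS}^i]$, so that $\ell_0=0$. Lemmas III.3(1) and III.4 give

$$\mathbb E[\mathrm{COST}(Q^i\mid S^{i-1})]\le\psi/i.\tag{2}$$

Let $i\le\lceil N/2\rceil$, and consider the future offspring $G:=Q^i\cup\dots\cup Q^{2i-1}$. The region $L^{i-1}$ is determined by the earlier generations. By exchangeability, its expected surplus is the same for each of the $i$ generations in $G$. Lemma III.3(2) yields

$$\mathbb E[\mathrm{SUR}_{L^{i-1}}(Q^i)]\ge\tfrac1i\,\mathbb E[\mathrm{SUR}_{L^{i-1}}(G)].$$

For $j\le(i-1)\lambda$, the point $q_j$ and the $i\lambda$ offspring forming $G$ are exchangeable. Lemma III.4, applied to single points, gives $\mathbb E[\mathrm{COST}(q_j\mid G)]\le\psi/(i\lambda+1)$. The sum over these $j$ is at most ψ. By Lemma IV.4,

$$\mathbb E[\mathrm{SUR}_{L^{i-1}}(Q^i)]\ge\frac{\ell_{i-1}-2\psi-\mu\theta}{i}.\tag{3}$$

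Inserting (2) and (3) into Lemma IV.3 gives

$$i\,\ell_i\le(i-1)\,\ell_{i-1}+3\psi+\mu\theta.$$

Thus $\ell_{\lceil N/2\rceil}\le3\psi+\mu\theta$.

For the remaining generations we drop the non-negative repair term. By (2), they add at most $\psi\sum_{\lceil N/2\rceil<i\le N}1/i\le\psi\ln2$. ∎

### B. Adaptive offspring

The same mechanism works when the offspring depend on the population.

**Theorem IV.5.** *For a coverage indicator and κ-bounded offspring, every $(\mu+1)$-archiving algorithm with tolerance θ satisfies*

$$\mathbb E[\mathrm{LOSS}^N]\le(3\kappa+1)\,\psi(\theta)+\mu\theta.$$

*In particular, locally optimal algorithms have expected loss at most $10\kappa\,\Delta_{\lceil\mu/2\rceil}$.*

*Proof.* Put $\varphi(S):=\int\mathrm{COST}(q\mid S)\,d\nu(q)$. If $S$ consists of $n$ independent ν-samples, then $\mathbb E[\varphi(S)]\le\psi/(n+1)$ by Lemma III.4. Fix $i$ and let $m:=\lceil ai\rceil$.

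We first bound the damage. Generate each offspring by tossing an independent coin with success probability $a$. On success, take a fresh sample from ν. Otherwise, sample from the normalized remainder of the conditional distribution.

The set $S^{i-1}$ contains the $J\sim\mathrm{Bin}(i-1,a)$ fresh samples, and

$$\mathbb E\Big[\frac1{J+1}\Big]=\frac{1-(1-a)^i}{ai}\le\frac1{\max\{1,ai\}}\le\frac2m.$$

Since φ does not increase when its argument grows,

$$\mathbb E[\mathrm{COST}(q_i\mid S^{i-1})]\le b\,\mathbb E[\varphi(S^{i-1})]\le\frac am\cdot2\kappa\psi.$$

For the repair, let $G$ consist of $m$ independent ν-samples that are independent of the run. The lower density bound and Lemma III.3(2) give

$$\mathbb E[\mathrm{SUR}_{L^{i-1}}(Q^i)]\ge\frac am\,\mathbb E[\mathrm{SUR}_{L^{i-1}}(G)].$$

The upper density bound gives $\sum_{j<i}\mathbb E[\mathrm{COST}(q_j\mid G)]\le ib\psi/(m+1)\le\kappa\psi$. With $\ell_i$ as before, Lemmas IV.3 and IV.4 yield

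$$\ell_i\le\Big(1-\frac am\Big)\ell_{i-1}+\frac am\big((3\kappa+1)\psi+\mu\theta\big).$$

The first claim follows by induction, and the second from Lemma III.2. ∎

Because the initial population is arbitrary, the bounds also apply to runs with several phases. Suppose that each of $T$ phases of fixed length is exchangeable or κ-bounded, conditionally on the earlier phases. Every element of $L^N$ is lost within the last phase in which it was covered. The expected loss is therefore at most the sum of the $T$ individual bounds.

### C. Rates for common indicators

**Corollary IV.6.** *Let $f=\mathrm{HYP}$ and $\mathcal Y=(0,1]^d$ with $d\ge2$. For exchangeable offspring, locally optimal algorithms satisfy*

$$\mathbb E[\mathrm{LOSS}^N]\le5d\,\mu^{-1/(d-1)}.$$

*For λ = 1 and κ-bounded offspring, this holds with an additional factor κ. Conversely, there is a set of offspring on which every archiving algorithm loses at least $\mu^{-1/(d-1)}/(16d)$ in every order.*

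*Proof.* Let $\varepsilon=\mu^{-1/(d-1)}$. Lemmas III.2 and III.5 give tolerance $\theta=\varepsilon/\mu$. Repeatedly deleting least contributors shows that

$$\Delta_\mu\le\sum_{m>\mu}m^{-d/(d-1)}\le(d-1)\varepsilon.$$

Thus $\psi(\theta)\le d\varepsilon$. The upper bounds follow from Theorems IV.2 and IV.5.

For the lower bound, let $r=\lceil(2d\mu)^{1/(d-1)}\rceil\le8/\varepsilon$. At least $r^{d-1}/d\ge2\mu$ points of $\{1/r,\dots,1\}^d$ share the same coordinate sum. Offer these points, starting from one of them. Each exclusively dominates a cube of volume $r^{-d}$, and at least half of them are discarded. The loss is at least $1/(2dr)\ge\varepsilon/(16d)$. ∎

**Corollary IV.7.** *Let $f$ have the form (1) on $(0,1]^d$ with $d\ge2$. Suppose that $u_\omega(p)\ge u_\omega(q)-Kt$ whenever $t\ge0$ and $p_l\ge q_l-t$ for all $l$. For exchangeable offspring, locally optimal algorithms have expected loss at most $40K\mu^{-1/(d-1)}$.*

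*Proof.* Let $k=\lceil\mu/2\rceil$ and $r=\lfloor k^{1/(d-1)}\rfloor\ge\mu^{1/(d-1)}/4$. Divide the first $d-1$ coordinates into $r^{d-1}$ equal cubes. From a given finite set, keep in each cube a point with largest last coordinate. This shows $\Delta_k\le K/r$, and Theorem IV.1 applies. ∎

One may take $K=1$ for R2 with normalized Tchebycheff weights, and $K=\sqrt d$ for IGD⁺.

### D. Limits of the theorem

Some randomness is necessary. The following proof adapts the construction of [4, Thm. VI.3].

**Proposition IV.8.** *For all μ, λ, $d\ge2$ and $\varepsilon>0$, there is an instance in $(0,1]^d$ on which every locally optimal algorithm loses hypervolume at least $1/e-\varepsilon$.*

*Proof.* Set all coordinates after the second to 1. For small $a>0$, let $B$ consist of the points $(la/\mu,\,1-la/\mu)$ with $1\le l<\mu$. For $t\in[1/e,1]$, put

$$q(t):=\big((\mu-1)a/\mu+(1-a)t,\ \ (1-a)t^{a-1}/e\big).$$

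Each point of $B$ always contributes at least $(a/\mu)^2$. Moreover, $\mathrm{HYP}(B+q(t))=\mathrm{HYP}(B)+(1-a)^2t^a/e$ increases strictly in $t$.

Start with $B+q(1/e)$, and offer λ copies of $q(t)$ for a fine increasing sequence of values $t$ ending at 1. Each new point replaces its predecessor, which is the unique least contributor. Let the step size and then $a$ tend to zero. The hypervolume of all points seen tends to $2/e$, while that of the final population tends to $1/e$. ∎

For general coverage indicators, some slack in the archive size is also necessary. Let $\mu\ge2$ and λ = 1, and take atoms $(i,j)\in\{1,\dots,\mu\}^2$ of measure 1. Let $p_i$ cover row $i$. Let $o_j$ cover all atoms outside column $j$, together with a private atom of measure $1/2$.

Starting from $\{p_1,\dots,p_\mu\}$, a locally optimal algorithm rejects every $o_j$, so it loses $\mu/2$ in every order. However, $\Delta_\mu=1/2$, because any two points $o_j$ cover all rows. Hence the factor of order μ that Theorem IV.1 gives for $k=\mu$ cannot be avoided.

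## V. Competitiveness

In this section $f=\mathrm{HYP}$. The objective values need not be bounded.

### A. Exchangeable offspring

**Theorem V.1.** *For exchangeable offspring, every locally optimal $(\mu+\lambda)$-archiving algorithm is 4-competitive.*

*Proof.* The case $N=1$ is immediate, so let $N\ge2$. Condition on the multiset of offspring; their order is then uniformly random. Mark at most μ offspring of maximum total hypervolume $w$, and put $F_i:=\mathbb E[f(P^i)]$. Then $\mathrm{OPT}_\mu(S^N)\le F_0+w$, and $F_i$ is non-decreasing in $i$.

Let $R$ be the marked offspring that have not arrived before generation $i$. Given the past, each of them arrives in generation $i$ with probability $\rho=1/(N-i+1)$. The set $O$ of those that do satisfies

$$\mathbb E[\,|O|\mid\text{past}]\le\rho\mu,\qquad\mathbb E[f(P^{i-1}\cup O)\mid\text{past}]\ge f(P^{i-1})+\rho\big(f(R)-f(P^{i-1})\big).$$

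Also $\mathbb E[f(R)]\ge w(N-i+1)/N$. Lemma III.6 therefore gives $F_i\ge(1-2\rho)F_{i-1}+w/N$. By induction, for $i<N$,

$$F_i\ge\frac{(N-i)\big((N-i-1)F_0+iw\big)}{N(N-1)}.$$

If $w\ge F_0$, the right side is at least $(F_0+w)/4$ at $i=\lfloor N/2\rfloor$. Otherwise $F_N\ge F_0\ge(F_0+w)/2$. ∎

### B. Smoothed offspring

The competitive algorithm of [4] accepts a point only if it brings a substantial gain. We show that noise enforces such a threshold on average. The change of measure resembles the analysis of the perturbed leader by Kalai and Vempala [9].

**Theorem V.2.** *For σ-smooth offspring, every locally optimal $(\mu+1)$-archiving algorithm is $(2+e/\sigma)$-competitive.*

*Proof.* Fix the past before generation $i$, and write $P=P^{i-1}$. Define

$$c(q):=\mathrm{VOL}(U(q)\setminus U(P)),\qquad g(q):=\mathrm{OPT}_\mu(P+q)-f(P)\ge0.$$

Let $C_i:=c(q_i)$ if $q_i\in P^i$, and $C_i:=0$ otherwise.

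Since $U(P)$ is closed downwards, scaling by τ maps $U(q)\setminus U(P)$ into $U(\tau q)\setminus U(P)$. Hence $c(\tau q)\ge e^\sigma c(q)$.

Suppose $q_i\in P^i$. Had $\tau q_i$ been offered, $P^i-q_i+\tau q_i$ would have been feasible. Using $f(P^i)\ge f(P)$ and $U(P^i)\subseteq U(P+q_i)$, we obtain

$$g(\tau q_i)\ge\mathrm{VOL}\big(U(\tau q_i)\setminus U(P+q_i)\big)=c(\tau q_i)-c(q_i)\ge\sigma\,c(q_i).$$

Thus $\sigma C_i\le g(\tau q_i)$ always holds. Smoothness gives

$$\sigma\,\mathbb E[C_i]\le e\,\mathbb E[g(q_i)]=e\,\mathbb E[f(P^i)-f(P^{i-1})].\tag{4}$$

As in [4], consider $\hat P=\bigcup_iP^i$. We have $f(\hat P)\le f(P^0)+\sum_iC_i$. A rejected offspring $q_i$ has $g(q_i)=0$, so Lemma III.6 gives $c(q_i)\le f(P^{i-1})/\mu\le f(P^N)/\mu$. An optimal set contains at most μ points outside $\hat P$. Therefore

$$\mathrm{OPT}_\mu(S^N)\le2f(P^N)+\sum_iC_i.$$

Taking expectations and summing (4) proves the theorem. ∎

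**Corollary V.3.** *Let an adaptive adversary choose each offspring, and let its coordinates be multiplied by $e^{s\xi_1},\dots,e^{s\xi_d}$ with independent standard Gaussians $\xi_l$. Over $N$ generations, locally optimal $(\mu+1)$-archiving algorithms have ratio $O\big(1+\sqrt{\log(2N)}/(s\sqrt d)\big)$.*

*Proof.* Put $t=s\sqrt d$, $z=1+t+\sqrt{2\ln N}$ and $\sigma=t/(2z)$. In generation $i$, let $Z=\sum_l\xi_l/\sqrt d$. Scaling by τ shifts $Z$ by $1/(2z)$ and leaves the orthogonal noise unchanged. On $\{Z\le z\}$, this lowers the density by at most a factor $e$. So (4) holds with $C_i\mathbf 1_{Z\le z}$ in place of $C_i$.

Given the past, $f(\{q_i\})$ is proportional to $e^{tZ}$. Also $C_i\le f(\{q_i\})\le f(P^N)$. Hence

$$\mathbb E[C_i\mathbf 1_{Z>z}]\le\Pr[Z>z-t]\;\mathbb E[f(\{q_i\})]\le\mathbb E[f(P^N)]/N.$$

The ratio is at most $3+e/\sigma$. ∎

### C. Lower bound for smoothed offspring

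**Theorem V.4.** *For all sufficiently large μ, let $d=\mu+4$ and $\sigma=1/(6\mu\ln\mu)$. There are an initial population and σ-smooth offspring for which every locally optimal $(\mu+1)$-archiving algorithm has ratio $\Omega(\mu)=\Omega\big(1/(\sigma\log(1/\sigma))\big)$.*

We move a pair of large boxes through the objective space. In most coordinates each new point lies below its predecessor, so its noise adds little hypervolume.

*Proof.* Let $\delta=1/\mu$, $N=\mu^2$ and $C=3000\le\mu$. Take independent exponential variables $\xi_1,\dots,\xi_N$ with mean σ. Put $\xi_j=0$ for $j\le0$, and $\zeta_j=\xi_j/d$.

For $j\ge-1$, the logarithms of the coordinates of $q_j$ are obtained by adding $\zeta_j$ to each of the following numbers:

- two *drift* coordinates, $j(\delta+C\delta^2)-(\mu-2)\zeta_{j-1}$ and $-j\delta$;
- two *parity* coordinates, $(4\delta,0)$ for even $j$ and $(0,4\delta)$ for odd $j$;
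- μ *cyclic* coordinates, $-\delta^2\big((j-l)\bmod\mu\big)$ for $l=1,\dots,\mu$.

Scaling $q_j$ by τ adds σ to $\xi_j$, so the offspring $q_1,\dots,q_N$ are σ-smooth. The initial population consists of $q_{-1}$, $q_0$ and the background points $(T^l,T^{-l},e^{C+4}\delta,1,\dots,1)$ for $1\le l\le\mu-2$. Here $T$ is large in terms of μ.

With probability at least $1-\mu^{-4}$, all $\xi_j$ are at most δ. Assume this for now. Then $0\le\zeta_j\le\delta^2$, and summing the logarithms shows $e^{-1}\le f(\{q_j\})\le e^{C+1}$.

*Leads.* Consider the triple $q_{j-2},q_{j-1},q_j$. The *lead* of a point in one coordinate is the amount by which its logarithm exceeds both others, or zero if it does not. Let $\Lambda(p)$ be the sum of its leads, and put

$$w:=(\mu-2)(\delta^2+\zeta_{j-2}-\zeta_{j-1})\in[0,\,2\delta-4\delta^2].$$

The point $q_j$ is highest in the first drift coordinate and in the cyclic coordinate $l\equiv j$. The point $q_{j-1}$ is highest in one parity coordinate and in the cyclic coordinate $l\equiv j-1$. The point $q_{j-2}$ is highest in the second drift coordinate and in the other $\mu-2$ cyclic coordinates. In the remaining parity coordinate, the lead is at most $\delta^2$. Adding up gives

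$$\Lambda(q_{j-2})\le\delta+w+2\delta^2\le3\delta,\qquad\Lambda(q_{j-1})\ge4\delta-\delta^2,\qquad\Lambda(q_j)\ge\delta+w+(C-2)\delta^2.$$

*Contributions.* Consecutive logarithmic vectors have $\ell_1$-distance at most $16\delta$. The coordinate ranges $r_l$ of the triple therefore sum to some $r\le32\delta$.

Let $V$ be the volume of the smallest anchored box containing the triple, and draw a uniform point from this box. Its logarithmic distances from the top corner are independent standard exponentials. Call coordinate $l$ *critical* if this distance is below $r_l$.

If no coordinate is critical, the point lies in all three boxes. At least two are critical with probability at most $r^2/2$. If $p$ has lead $x$ in coordinate $l$, the probability that only $l$ is critical and only $p$ covers the point is $(1-e^{-x})e^{-(r-r_l)}\in[xe^{-r},x]$. Consequently, within the triple,

$$|\mathrm{CON}(p)/V-\Lambda(p)|\le r^2\le1024\,\delta^2.$$

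So $q_{j-2}$ contributes at most $4\delta V$, and each of the other two contributes at least $\delta^2V$ more. Here $e^{-1}\le V\le e^{C+2}$.

Each background box has volume $e^{C+4}\delta>4\delta V$, and its overlaps with all other boxes vanish uniformly as $T\to\infty$. For large $T$, generation $j$ therefore deletes $q_{j-2}$. It follows that $f(P^N)=O(1)$.

*The ratio.* Along $q_\mu,q_{2\mu},\dots,q_{\mu^2}$, the first logarithmic coordinate increases and the second decreases by at least $1/2$ per step. Among these μ points, each exclusively dominates a fraction at least $(1-e^{-1/2})^2$ of its box. Thus $\mathrm{OPT}_\mu(S^N)=\Omega(\mu)$.

On the exceptional event we use $f(P^N)=O(1+\sum_je^{\xi_j})$. Since $\mathbb E[e^{2\xi_j}]\le2$, the Cauchy–Schwarz inequality shows that this event adds $O(N\mu^{-2})=O(1)$ to $\mathbb E[f(P^N)]$. ∎

This lower bound uses a growing dimension and one noise factor shared by all coordinates. We do not claim tightness for fixed dimension or independent coordinate noise.

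## VI. Greedy Algorithms

For λ ≥ 2, a greedy algorithm can decrease the hypervolume [4, Obs. II.8]. We show that these decreases can accumulate even when the offspring are independent.

**Theorem VI.1.** *Let $\mu\ge1$, $\lambda\ge2$ and $0<\alpha\le1/4$. There are an initial population in $(0,1]^3$ with hypervolume at least $1-3\alpha$ and a finitely supported distribution on $(0,1]^3$ with the following property. If the offspring are independent samples from this distribution, every greedy $(\mu+\lambda)$-archiving algorithm satisfies $\mathbb E[\mathrm{HYP}(P^N)]\le4\alpha$ for all sufficiently large $N$.*

*Proof.* Put $w=1-\alpha$, $\delta=\alpha^3/(4\mu^2)$ and $K=1+1/\alpha$. Choose an integer $J$ with $\eta:=(1-3\alpha)/J\le\alpha\delta/4$, and let $z_j=w-j\eta$. Then $z_J=2\alpha$. We use three kinds of points:

- *main points* $p_0,\dots,p_J$, with $p_j=(w+\delta,w,z_j)$ for even $j$ and $p_j=(w,w+\delta,z_j)$ for odd $j$;
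- *helpers* $h_0=(w+K\delta,w,\alpha)$ and $h_1=(w,w+K\delta,\alpha)$;
- the *background* $B=\{(l\alpha/\mu,\,(\mu-l)\alpha/\mu,\,1):1\le l<\mu\}$.

Start with $B+p_0$, whose hypervolume is at least $w^3\ge1-3\alpha$. The offspring will be main points and helpers.

*The population is always $B$ plus one main point.* Each background point contributes at least $4\delta$. A sole main point contributes at least $(w^2-\alpha^2)\alpha\ge\alpha/2$. A helper contributes at most $2\delta$ when a main point is present, and the lowest of several main points contributes at most δ. Thus neither a background point nor the last main point is ever deleted.

*The main point can be pushed down.* Suppose that $B+p_j$ receives the offspring set $\{p_{j+1},h_{j\bmod2}\}$. The helper contributes $\delta w$, and $p_{j+1}$ contributes $\delta w(z_j-\eta)$. The point $p_j$ contributes at most

$$\delta w(z_j-\alpha)+\eta w^2<\delta w(z_j-\eta).$$

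So $p_j$ is deleted first, and the helper second. The new population is $B+p_{j+1}$.

*The distribution.* For small $\rho\le1/2$, give $p_j$ probability $\pi_j=\rho^{J-j}/4$. Split the remaining probability equally between the helpers, so that each receives at least $1/4$.

For $j<J$, call a generation a *$j$-step* if its first offspring is $p_{j+1}$ and all others equal $h_{j\bmod2}$. Call it a *$j$-reset* if it contains a main point of index at most $j$. These events are disjoint. A $j$-step has probability at least $4^{1-\lambda}\pi_{j+1}$, and a $j$-reset has probability at most $2\lambda\rho\,\pi_{j+1}$.

The last generation of either kind is therefore a reset with probability at most $2\lambda\rho\,4^{\lambda-1}$. Choose ρ so that this is at most $\alpha/J$. With probability at least $1-\alpha-o(1)$ as $N\to\infty$, every $j<J$ has a last $j$-step, at some time $t_j$, and no $j$-reset follows it.

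A $(j-1)$-step is a $j$-reset, so on this event $t_0<\dots<t_{J-1}$. By induction, the index of the main point exceeds $j$ from time $t_j$ on. The final population is then $B+p_J$, with hypervolume at most $\alpha^2+2\alpha$. Hence $\mathbb E[\mathrm{HYP}(P^N)]\le\alpha^2+3\alpha+o(1)$. ∎

The construction uses very unequal probabilities and a long run. It rules out a general guarantee, but says little about typical benchmarks, where the effect of the truncation frequency has been studied experimentally [7].

## VII. Conclusion

The poor worst-case behavior of locally optimal archiving depends on an adversary who controls the order and the exact positions of the offspring. In random order, the expected loss of this rule is within a constant factor of the offline guarantee for half the archive size, for every coverage indicator and every run length. For the hypervolume with one offspring per generation, noise in the positions already makes the competitive ratio independent of μ. Greedy truncation of several offspring at once has no comparable guarantee for independent offspring. This supports inserting offspring one at a time, or at least never accepting a decrease.

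Several questions remain open. Our bounds hold in expectation, and we have not determined the best constants or tail bounds. The smoothed ratio for fixed dimension is unknown. Finally, the ε-indicator takes a worst case over reference points rather than an average, and our repair argument does not cover it.
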